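\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ab}{{\mathbf a}}
\newcommand{\eb}{{\mathbf e}}
\newcommand{\hb}{{\mathbf h}}
\newcommand{\vb}{{\mathbf v}}
\newcommand{\xb}{{\mathbf x}}
\newcommand{\yb}{{\mathbf y}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\Wc}{{\mathcal W}}
\newcommand{\Vc}{{\mathcal V}}
\newcommand{\Id}{{\rm Id}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exact Dynamic Support Tracking of More Sources than Sensors using Unknown Persistent Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the signal rows are unconstrained, exact support tracking with multiple measurement vectors cannot handle more sources than sensors. We remove this limit when the $r$ measurement vectors come from channels whose gains are unknown but constant in time. Let $A$ be any $m\times n$ sensing matrix of full spark. We give a recursive algorithm that, from noiseless data and for almost every set of gains, tracks up to $(1-\epsilon)mr$ sources exactly at all times. Up to $c\epsilon^5\min\{m/\log^2n,\,r/\log^3n\}$ sources may enter in each frame, any number may leave, and the amplitudes are arbitrary. The algorithm starts from a known initial signal, which may be zero. If the gains are Gaussian and independent of the supports, its expected cost per frame in real arithmetic is polynomial in $n$, $r$ and the logarithm of a condition number of $A$. No exact tracker can exceed $mr$ sources. For large Gaussian $A$ and any $r$, a greedy variant admits order $\epsilon^2m/\log(nr)$ new sources per frame with high probability, and a single step of it tolerates noise.
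\end{abstract}

\section{Introduction}

Following a sparse set of sources that changes with time is a basic task in array processing, multiuser communication and dynamic imaging. Recursive methods such as modified-CS \cite{VL} use the previous support to reduce the number of measurements needed for the current one. Kim, Lee and Ye \cite{KLY} carried this idea over to multiple measurement vectors (MMV),
\begin{equation}\label{eq:mmv}
B(t)=AX(t),\qquad A\in\RR^{m\times n},\quad X(t)\in\RR^{n\times r},
\end{equation}
where $X(t)$ has at most $k$ nonzero rows. They asked how much diversity gain $r$ measurement vectors offer over one. Their answer was a deterministic tracker that allows $r-1$ new indices per frame, provided that any $2k$ columns of $A$ are independent.

In that result, increasing $r$ raises the speed of tracking, while the number of sources stays below $m$. Yet a frame contains $mr$ numbers. Two of the examples that motivate \cite{KLY} have a further property that suggests how to use them. In a multiple access channel with $r$ receive antennas, and in parallel MR imaging with $r$ coils, row $j$ of $X(t)$ is a time varying scalar times a gain vector that persists from frame to frame. With known gains, this is a single linear system with $mr$ equations. The question of this paper is whether \emph{uncalibrated} channels can support as many sources, when every source that enters brings an unknown gain vector and many enter at once.

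We show that they can. The first two results concern noiseless data and hold for every matrix $A$ of full spark, however coherent. Let $u$ bound the number of sources that enter per frame.
\begin{enumerate}
\item For almost all gains, exact tracking is possible if $k+u(r+1)\le mr$. It is impossible if $k+u(r-1)>mr$ (Theorem~\ref{thm:limit}). This is a dimension count, and the positive part uses a search of size $\binom nu$.
\item The main result, Theorem~\ref{thm:main}, replaces the search by an efficient algorithm when
\[
k\le(1-\epsilon)mr,\qquad 1\le u\le c\epsilon^5\min\{m/\log^2n,\ r/\log^3n\}.
\]
The algorithm is exact for almost all gains. Its expected running time is polynomial for Gaussian gains that are independent of the supports.
\item For large Gaussian $A$ and Gaussian gains, the same number of sources is reached with high probability for every $r$, with $u$ of order $\epsilon^2m/\log(nr)$. One step, started from exact gains, also succeeds in noise (Theorem~\ref{thm:noise}).
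\end{enumerate}
Thus persistence turns the diversity gain into a factor of $r$ in the number of sources, which is the largest possible. The price, relative to \cite{KLY}, is a polylogarithmic factor in speed.

The difficulty in Theorem~\ref{thm:main} is that the known sources span the whole sensor space, so no noise subspace remains. They can still be projected out of $\RR^{m\times r}$, but this projection mixes the channels, and the columns of the residual no longer lie in the span of the new steering vectors. Full spark also gives no quantitative control of correlations. Our algorithm repeatedly changes the inner product on the sensor space so that every direction keeps a fixed share of its energy under the projection. The data influence this inner product through only one column index per round. This restriction lets a single frame be reused in all rounds.

Section~\ref{sec:review} reviews earlier work, Section~\ref{sec:main} presents the algorithms and theorems, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

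\subsection{Notations and Mathematical Preliminaries}

We write $\ab_j$ for column $j$ of $A$, $\xb^j$ for row $j$ of $X$, and $A_T$ for the columns indexed by $T$. The transpose is $M^*$, the range is $R(M)$, and $P_T^\perp$ is the orthogonal projection onto $R(A_T)^\perp$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Spaces of matrices carry the Frobenius inner product, with norm $\|\cdot\|_F$. Logarithms are natural, $m<n$, and $c,C$ are positive absolute constants whose values may change.

\begin{definition}
The matrix $A$ has \emph{full spark} if any $m$ of its columns are independent. In that case $\Delta\in(0,1]$ denotes $\min_{|T|=m}|\det A_T|$, computed after scaling the columns to unit length.
\end{definition}

Running times count exact real arithmetic operations and singular value decompositions. For rational $A$, the quantity $\log(1/\Delta)$ is polynomial in the bit length of $A$.

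\section{Support Tracking and the Sensor Limit: A Review}\label{sec:review}

Compressive MUSIC \cite{CSMUSIC} and subspace augmented MUSIC \cite{LBJ} complete a partial support $S$ by testing whether $\ab_j\in R([B~A_S])$; see also \cite{DE}. The tracker of \cite{KLY} uses one such test to delete outdated indices and another to add new ones. These tests are vacuous once $R([B~A_S])=\RR^m$. The limitation lies in the model. If the nonzero rows are redrawn from a Gaussian law in every frame, then $B(t)$ has a positive density for every support of size at least $m$, and no rule separates two such supports with probability one. Covariance methods \cite{PV} do go beyond $m$ sources, but they rely on uncorrelated sources and on an estimated covariance.

With persistent gains, the frames are the slices of a tensor in canonical polyadic form, as in blind multiuser detection \cite{SGB}. Algebraic methods recover the rank one terms from their linear span \cite{DL,JLV}. For generic factors they are proved to handle $(m-1)(r-2)/2$ terms \cite{DWW}, and they do not need to know $A$. Rank reduction estimators for partly calibrated arrays \cite{PGW} work with a signal subspace in a similar way. To obtain the span, these methods need at least as many frames as the number of sources seen, which limits the average rate to one new source per frame. Decompositions with a known dictionary \cite{CG}, adaptive decompositions \cite{NS}, and online decompositions with incoherent and sparse factors \cite{RLH} have also been studied. Projecting out a known subspace before sparse recovery is used in \cite{GQV}. We know of no earlier guarantee that combines order $mr$ sources, a growing number of entries per frame, and polynomial time under a spark condition alone.

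Several tools below are borrowed. The change of inner product is a one sided version of the Forster transform \cite{Forster,HM}, extended to a space of matrices as in operator scaling \cite{GGOW}. Multiplicative reweighting to locate a small unknown set goes back to Clarkson \cite{Clarkson}, and reweighting is combined with Forster transforms in \cite{HKLM}. Preconditioning of sparse regression is studied in \cite{KKMR}. Our pivot rule resembles the potential method for online set cover \cite{AAABN}. Controlling data reuse by the length of a transcript is a standard device in adaptive data analysis \cite{Dwork}.

\section{Exact Support Tracking using Persistent Gains}\label{sec:main}

\subsection{Noiseless Cases}

\begin{definition}\label{def:model}
A \emph{dynamic MMV problem with persistent gains} of type $(k,u)$ is a sequence \eqref{eq:mmv} of the form
\begin{equation}\label{eq:model}
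B(t)=\sum_{j\in I(t)}s_j(t)\,\ab_j\hb_j^*,\qquad \xb^j(t)=s_j(t)\hb_j^*\quad(j\in I(t)),
\end{equation}
where $I(t)={\rm supp}X(t)$ satisfies $|I(t)|\le k$ and $|I(t)\setminus I(t-1)|\le u$. The gains $\hb_j\in\RR^r$ and the nonzero amplitudes $s_j(t)$ are unknown. At time $t$ a tracker is given $A$, $X(0)$ and $B(1),\dots,B(t)$.
\end{definition}

The choice $X(0)=0$ is allowed, and then no gain is known in advance. Let $H$ be the matrix with rows $\hb_j^*$, and let $H^S$ consist of the rows in $S$. We call the gains \emph{Gaussian} if the $\hb_j$ are independent $\mathcal N(0,\Id_r)$ vectors.

Consider one frame, and suppose that $X(t-1)$ is known. Put $I=I(t-1)$, $J=I(t)\setminus I$, and
\[
\Wc={\rm span}\{\ab_j\hb_j^*:j\in I\},\qquad
L=\sum_{j\in J}s_j(t)\ab_j\hb_j^*,\qquad
\Vc_T=\{A_TU:U\in\RR^{|T|\times r}\}.
\]
The rows of $X(t-1)$ determine $\Wc$, and $B(t)\in L+\Wc$. We say that $T$ \emph{explains} the frame if $B(t)\in\Wc+\Vc_T$. Equivalently, the linear system
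\begin{equation}\label{eq:system}
B(t)=\sum_{j\in I\setminus T}\gamma_j\,\ab_j\xb^j(t-1)+A_TU
\end{equation}
has a solution $(\gamma,U)$.

\begin{theorem}\label{thm:limit}
Let $A$ have full spark and let $1\le u<k\le n$.
\begin{enumerate}
\item[(a)] If $k+u(r+1)\le mr$, then for almost every $H$, every problem of type $(k,u)$ is tracked exactly by searching for a set of size $u$ that explains the frame and solving \eqref{eq:system}.
\item[(b)] If $k+u(r-1)>mr$, then no tracker finds the supports with probability one over Gaussian gains for every choice of supports and amplitudes of type $(k,u)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

We now replace the search. Given $\epsilon\in(0,1)$ and $u$, set
\begin{equation}\label{eq:param}
\eta=\frac\epsilon8,\qquad\theta=\frac\eta{64},\qquad
\kappa=\frac{\theta^2}{2\log(em)},\qquad
K=\left\lceil\frac{2u\log(2n^2)}{\kappa\theta}\right\rceil .
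\end{equation}
Every index carries a \emph{weight} $w_i$, which shapes the inner product, and an \emph{evidence} $z_i$, which records its agreement with the data. The following procedure is applied to each frame. Bases, eigenvectors and ties are chosen by fixed rules.

\begin{itemize}
\item {\bf [Initialization]} Set $w_i=1/n$ and $z_i=1$ for all $i$.
\item {\bf [Support addition]} Perform at most $K$ rounds of the following steps.
\begin{enumerate}
\item \emph{Test.} Let $T=\{i:w_i\ge1\}$ and $m'=m-|T|$. If $T$ explains the frame, go to support deletion.
\item \emph{Balance.} Let the rows of $\Psi\in\RR^{m'\times m}$ be an orthonormal basis of $R(A_T)^\perp$. For the current $\Psi$, define
\begin{equation}\label{eq:M}
\vb_i=\frac{\Psi\ab_i}{\|\Psi\ab_i\|}\quad(i\notin T),\qquad
\Pi=\frac1r\sum_lF_lF_l^*,\qquad
M=\Pi+\eta\sum_{i\notin T}w_i\vb_i\vb_i^*,
\end{equation}
where $\{F_l\}$ is any orthonormal basis of $\Psi\Wc\subset\RR^{m'\times r}$. While $\|M\|>1-\eta$, take a top unit eigenvector $\yb$ of $M$, replace $\Psi$ by $(\Id-\eta\yb\yb^*)^{1/2}\Psi$, and recompute \eqref{eq:M}.
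\item \emph{Score.} Let $P$ be the orthogonal projection onto $\Psi\Wc$, and let $E=(\Id-P)(\Psi B(t))$. Let $\eb_1,\dots,\eb_{m'}$ be a full set of left singular vectors of $E$, in order of decreasing singular values. For $i\notin T$, put
\[
p_i=\min\Big\{p:\sum_{l\le p}\langle\eb_l,\vb_i\rangle^2\ge\theta\Big\}.
\]
\item \emph{Pivot.} Choose $\pi\notin T$ to maximize $\sum_{i\notin T}(z_i/w_i)\langle\vb_\pi,\vb_i\rangle^2$.
\item \emph{Update.} For all $i\notin T$, set
\[
w_i\leftarrow w_i\big(1+\langle\vb_\pi,\vb_i\rangle^2\big),\qquad
z_i\leftarrow z_i(1+\kappa/p_i).
\]
\end{enumerate}
If no test succeeds, find an explaining set $T$ of size $u$ by exhaustive search.
\item {\bf [Support deletion]} Solve \eqref{eq:system}. Output the matrix with rows $\gamma_j\xb^j(t-1)$ on $I\setminus T$, the rows of $U$ on $T$, and zeros elsewhere. Indices with zero rows leave the support.
\end{itemize}

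The number $\vb_i^*\Pi\vb_i$ is the average fraction of energy that a source at index $i$, with a random gain, loses when the known sources are projected out. Balancing keeps it at most $1-\eta$ for every $i$. The score $p_i$ is the smallest model order at which a weak MUSIC test accepts $i$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $A$ have full spark, let $\epsilon\in(0,1)$, and suppose that
\begin{equation}\label{eq:cond}
k\le(1-\epsilon)mr,\qquad
1\le u\le c\,\epsilon^5\min\Big\{\frac m{\log^2n},\frac r{\log^3n}\Big\}.
\end{equation}
\begin{enumerate}
\item[(a)] For almost every $H$, the procedure returns $X(t)$ exactly for all $t$, simultaneously for all supports and amplitudes of type $(k,u)$.
\item[(b)] Suppose that the gains are Gaussian and independent of the supports. The amplitudes may depend on the gains. In each frame, the exhaustive search is invoked with probability at most $2e^{-\epsilon r/256}$. The expected cost of a frame, including that search, is bounded by a fixed polynomial in $n$, $r$ and $\log(1/\Delta)$.
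\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

The conditioning of $A$ does not appear in \eqref{eq:cond}, and the dynamic range of the amplitudes appears nowhere. By Theorem~\ref{thm:limit}(b), the bound on $k$ is optimal up to the factor $1-\epsilon$. The same theorem forces $u\le2m$ when $r\ge2$. Hence, for $r\ge m$ and fixed $\epsilon$, the bound on $u$ is optimal up to a factor $O(\log^3n)$.

\subsection{Gaussian Sensing Matrices and Noisy Cases}

Theorem~\ref{thm:main} needs $r$ to be at least of order $\log^3n$. For Gaussian $A$, as in the large system model of \cite{KLY}, this requirement disappears and no balancing is needed. Suppose that we observe $Y(t)=B(t)+N(t)$, where $N(t)$ has independent $\mathcal N(0,\sigma^2)$ entries. For $\delta\in(0,1/2]$, put
\[
\Lambda=\log(2nr/\delta),\qquad\tau=C_1\sigma\sqrt{r+\Lambda},
\]
where $C_1$ is a sufficiently large absolute constant. Let $Q_T$ be the orthogonal projection onto $(\Wc+\Vc_T)^\perp$, and let $\hat\hb_j=\hb_j/\|\hb_j\|$. We use a projected form of simultaneous orthogonal matching pursuit \cite{TGS}.

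\begin{itemize}
\item {\bf [Support addition]} Start with $T=\emptyset$. While $\max_{i\notin I\cup T}\|\ab_i^*Q_T(Y(t))\|>\tau$, add a maximizing index to $T$.
\item {\bf [Support deletion]} Fit $Y(t)$ by $\sum_{j\in I}\hat\alpha_j\ab_j\hat\hb_j^*+A_TU$ in least squares. Output $T\cup\{j\in I:|\hat\alpha_j|>\tau/\eta\}$.
\end{itemize}

\begin{theorem}\label{thm:noise}
Let $A$ have independent $\mathcal N(0,1/m)$ entries. Let the gains be Gaussian, let the supports be fixed, and let $A$, $N(t)$ and the collection of gains and amplitudes be independent. Suppose that
\[
k\le(1-\epsilon)mr,\qquad1\le u\le c\epsilon^2m/\Lambda,\qquad m\ge C\epsilon^{-4}\Lambda^3,
\]
and that every nonzero row of $X(t)$ satisfies
\begin{equation}\label{eq:snr}
\|\xb^j(t)\|^2/r\ \ge\ C\epsilon^{-4}(1+\Lambda/r)\,\sigma^2 .
\end{equation}
If $X(t-1)$ is known, the procedure returns $I(t)$ with probability at least $1-\delta$. If $\sigma=0$, it also returns $X(t)$, so $t_0$ consecutive frames are tracked exactly with probability at least $1-t_0\delta$.
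\end{theorem}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

For example, two uncalibrated channels already support almost $2m$ sources. When $k=(1-\epsilon)mr$ and $r\ge2$, Theorem~\ref{thm:limit}(b) requires $u\le2\epsilon m$, so the rate above is within a factor $O(\Lambda/\epsilon)$ of the limit for exact tracking. For $r\ge\Lambda$, condition \eqref{eq:snr} asks for a constant SNR per channel. The noisy statement covers one step only, since it assumes exact gains for the known sources.

\section{Conclusion}\label{sec:concl}

When channel gains persist, $r$ uncalibrated measurement vectors multiply the number of exactly trackable sources by $r$. For Gaussian gains and $r$ at least polylogarithmic, this is achieved in expected polynomial time on every sensing matrix of full spark, with $\min\{m,r\}$ new sources per frame up to logarithmic factors. The constants have not been optimized, and no claim is made about performance at small sizes. Two questions remain open. One is whether an arbitrary $A$ admits nearly $m$ new sources per frame when $r\ll m$. The other is whether gains estimated from noisy frames can be kept accurate over an unbounded horizon.

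\section*{Appendix A}

In Appendices A and B the columns of $A$ have unit length, since their norms can be absorbed in the amplitudes. Adding a unit vector to a set cannot increase its Gram determinant. Hence, for disjoint $S,T$ with $|S|+|T|\le m$,
\begin{equation}\label{eq:gram}
\det(A_S^*P_T^\perp A_S)=\frac{\det(A_{S\cup T}^*A_{S\cup T})}{\det(A_T^*A_T)}\ge\Delta^2 .
\end{equation}
For $q\le r$, let $Z_q(S,T)$ be the matrix whose column $j\in S$ stacks the vectors $h_{jl}P_T^\perp\ab_j$, $l=1,\dots,q$. Put $\Gamma_q(S,T)=Z_q(S,T)^*Z_q(S,T)$. An empty determinant equals $1$.

\begin{lemma}\label{lem:generic}
Let $S,T$ be disjoint, $|T|<m$ and $|S|\le q(m-|T|)$. For Gaussian gains,
\[
\EE\,(\det\Gamma_q(S,T))^{-1/4}\le2^{|S|}\Delta^{-q/2}.
\]
\end{lemma}
\begin{IEEEproof}
Partition $S$ into sets $S_1,\dots,S_q$ of size at most $m-|T|$, and let $l(j)$ be the part containing $j$. Let the columns of $O_l$ be an orthonormal basis of $R(P_T^\perp A_{S_l})$. Put
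\[
f=\det\big((O_1\oplus\cdots\oplus O_q)^*Z_q(S,T)\big).
\]
Then $\det\Gamma_q(S,T)\ge f^2$. The polynomial $f$ is linear in each $\hb_j$, $j\in S$. Its coefficient at $\prod_jh_{j,l(j)}$ is $\pm\prod_l\det(O_l^*P_T^\perp A_{S_l})$, which has modulus at least $\Delta^q$ by \eqref{eq:gram}.

For a standard Gaussian $g$, symmetry and unimodality give
\[
\EE|ag+b|^{-1/2}\le|a|^{-1/2}\,\EE|g|^{-1/2}\le2|a|^{-1/2}.
\]
Applying this to the variables $h_{j,l(j)}$ in turn gives $\EE|f|^{-1/2}\le2^{|S|}\Delta^{-q/2}$.
\end{IEEEproof}

Call $H$ \emph{generic} if $\det\Gamma_q(S,T)>0$ for all $q,S,T$ as in Lemma~\ref{lem:generic}. There are finitely many conditions, so almost every $H$ is generic.

\begin{lemma}\label{lem:explain}
Let $H$ be generic and $k+u\le(m-|T|)r$. Then $T$ explains the frame if and only if $J\subset T$. In that case \eqref{eq:system} has a unique solution, and support deletion returns $X(t)$.
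\end{lemma}
\begin{IEEEproof}
The matrices $P_T^\perp\ab_j\hb_j^*$, $j\in(I\cup J)\setminus T$, are independent. Multiply \eqref{eq:system} by $P_T^\perp$ and compare coefficients. Solvability forces $s_j(t)=0$ for $j\in J\setminus T$, so $J\subset T$. The comparison also determines $\gamma$, and then $U$ is determined because $A_T$ has independent columns. Conversely, if $J\subset T$, the rows of $X(t)$ supply a solution.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limit}]
Part (a) follows from Lemma~\ref{lem:explain} with $|T|=u$, by induction on $t$.

For (b), take disjoint sets $I,J$ of sizes $k-u$ and $u$, and fix $i\in I$. Let $I(0)=I$, with unit amplitudes. Compare the two cases $I(1)=I\cup J$ and $I(1)=(I\setminus\{i\})\cup J$. In both, give the new sources amplitude $1$ and the surviving sources independent standard Gaussian amplitudes.

Conditionally on $H^I$, the frame $B(1)$ is a centered Gaussian matrix. In either case the support of its law contains
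\[
{\rm span}\{\ab_j\hb_j^*:j\in I\setminus\{i\}\}+\Vc_J .
\]
This space is all of $\RR^{m\times r}$. For $u\ge m$ this is clear. For $u<m$, the hypothesis says $k-u-1\ge(m-u)r$, and we apply Lemma~\ref{lem:generic} with $T=J$, $q=r$ and $|S|=(m-u)r$.

The two laws of $(X(0),B(1))$ therefore have the same null sets, and a tracker cannot be almost surely correct under both. By Fubini's theorem, it errs with positive probability for some fixed nonzero amplitudes.
\end{IEEEproof}

\section*{Appendix B}

We have $u\le K\le C\epsilon^{-3}u\log^2n$. For small enough $c$, condition \eqref{eq:cond} therefore implies
\begin{equation}\label{eq:budget}
1+\frac K\eta\le\eta m,\qquad r\ge\max\Big\{\frac1\eta,4u\Big\},\qquad
K\log n+u\log\frac{21}{\sqrt\eta}\le\frac{\eta r}{32}.
\end{equation}
Put $q=\lfloor(1-4\eta)r\rfloor\ge(1-5\eta)r$. Whenever $|T|\le\eta m$,
\begin{equation}\label{eq:room}
k+u\le(1-8\eta)mr+\eta m\le(1-6\eta)mr\le q(m-|T|).
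\end{equation}
We assume throughout that $H$ is generic, and define
\[
\chi=\frac1r\sum_{j\in I}\log(1+\|\hb_j\|^2)
+\frac1r\max_{|T|\le\eta m}\log\frac1{\det\Gamma_q(I\setminus T,T)}+2\log\frac1\Delta .
\]

\begin{lemma}\label{lem:balance}
If $\sum_iw_i\le\eta m$, balancing stops after at most $\chi/\eta^2$ replacements. It then satisfies
\begin{equation}\label{eq:balanced}
\Pi\preceq(1-\eta)\Id,\qquad\sum_{i\notin T}w_i\vb_i\vb_i^*\preceq\eta^{-1}\Id .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Here $|T|\le\eta m<m$, so $\Psi\ab_i\ne0$ for $i\notin T$. The stopping rule implies \eqref{eq:balanced}, and it remains to count the replacements. Let $\Gamma(\Psi)$ be the Gram matrix of the matrices $\Psi\ab_j\hb_j^*$, $j\in I\setminus T$. These form a basis of $\Psi\Wc$ by \eqref{eq:room}. With $\beta=q/r+\eta\le1-3\eta$, put
\[
\Phi(\Psi)=\frac1r\log\det\Gamma(\Psi)+\eta\sum_{i\notin T}w_i\log\|\Psi\ab_i\|^2-\beta\log\det(\Psi\Psi^*).
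\]

One replacement multiplies $\det\Gamma(\Psi)$ by $\det(\Id-\eta\Xi)$, where $\Xi_{ll'}=\langle F_l^*\yb,F_{l'}^*\yb\rangle$. Note that $0\preceq\Xi\preceq\Id$ and ${\rm tr}\,\Xi=r\,\yb^*\Pi\yb$. The replacement also multiplies $\|\Psi\ab_i\|^2$ by $1-\eta\langle\yb,\vb_i\rangle^2$, and $\det(\Psi\Psi^*)$ by $1-\eta$. So $\Phi$ changes by at most
\[
-\eta\,\yb^*M\yb-\beta\log(1-\eta)\le-\eta(1-\eta)+(1-3\eta)(\eta+\eta^2)\le-\eta^2 .
\]
For the initial matrix $\Psi_0$, Hadamard's inequality gives $\Phi(\Psi_0)\le r^{-1}\sum_{j\in I}\log(1+\|\hb_j\|^2)$.

We next bound $\Phi$ from below. Every iterate is $\Psi=D\Psi_0$, where $G=D^*D$ satisfies $0\prec G\preceq\Id$. For any such $G$ and any matrix $Z$, eigenvalue interlacing gives
\begin{equation}\label{eq:interlace}
\det(Z^*GZ)\ge\det(Z^*Z)\det G .
\end{equation}
Discarding the last $r-q$ channels decreases $\Gamma(\Psi)$ in the semidefinite order. Applying \eqref{eq:interlace} to the direct sum of $q$ copies of $G$, we get
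\[
\det\Gamma(\Psi)\ge\det\Gamma_q(I\setminus T,T)\,(\det G)^q .
\]
If $S\subset T^c$ and $|S|\le m'$, then Hadamard's inequality, \eqref{eq:interlace} and \eqref{eq:gram} give $\prod_{i\in S}\|\Psi\ab_i\|^2\ge\Delta^2\det G$. The vector $(w_i)_{i\notin T}$ has entries in $[0,1]$ and sum at most $m'$. It is therefore a convex combination of indicator vectors of such sets, and
\[
\sum_{i\notin T}w_i\log\|\Psi\ab_i\|^2\ge2\log\Delta+\log\det G .
\]
Since $\det(\Psi\Psi^*)=\det G$, the terms in $\log\det G$ cancel, and
\[
\Phi(\Psi)\ge r^{-1}\log\det\Gamma_q(I\setminus T,T)+2\eta\log\Delta .
\]
Thus $\Phi$ can decrease by at most $\chi$ in total.
\end{IEEEproof}

\begin{lemma}\label{lem:weights}
For any choice of pivots $\pi\notin T$, we have $\sum_iw_i\le\eta m$ throughout the $K$ rounds. With the pivots of step 4, we also have $z_i<2n^2$ for all $i$ throughout.
\end{lemma}
\begin{IEEEproof}
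The total weight starts at $1$. By \eqref{eq:balanced}, a round adds at most $1/\eta$ to it. The first claim follows by induction from Lemma~\ref{lem:balance} and \eqref{eq:budget}.

For the second, put $\nu_i=z_i/w_i$, and let $\mu$ be the maximum in step 4. For $1\le p\le m'$, let
\[
\omega_p=\sum_{i\notin T,\ p_i\le p}\nu_i,\qquad
M_p=\sum_{i\notin T,\ p_i\le p}\nu_i\vb_i\vb_i^* .
\]
The inner product of $M_p$ with $\sum_{l\le p}\eb_l\eb_l^*$ is at least $\theta\omega_p$, so $\|M_p\|_F^2\ge\theta^2\omega_p^2/p$. Expanding the square gives $\|M_p\|_F^2\le\omega_p\mu$. Hence $\omega_p\le p\mu/\theta^2$. Summation by parts yields
\[
\sum_{i\notin T}\frac{\nu_i}{p_i}
=\sum_{p<m'}\frac{\omega_p}{p(p+1)}+\frac{\omega_{m'}}{m'}
\le\frac\mu{\theta^2}\log(em)=\frac\mu{2\kappa}.
\]
For $a\ge0$ and $b\in[0,1]$ we have $(1+a)/(1+b)\le1+a-b/2$. So step 5 changes $\sum_i\nu_i$ by at most $\kappa\sum_{i\notin T}\nu_i/p_i-\mu/2\le0$. This sum starts at $n^2$, so $z_i\le n^2w_i$ always holds. Finally $w_i<2$, since a weight is updated only while it is below $1$.
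\end{IEEEproof}

Call a round \emph{good} if $\|H^J\|\le2\sqrt r$ and
\begin{equation}\label{eq:good}
\Big\|(\Id-P)\sum_{j\in J\setminus T}\xi_j\vb_j\hb_j^*\Big\|_F\ge\frac{\sqrt{\eta r}}2\|\xi\|
\qquad\text{for all }\xi\in\RR^{J\setminus T}.
\end{equation}

\begin{lemma}\label{lem:progress}
In a good round with $J\not\subset T$, we have $\sum_{j\in J\setminus T}1/p_j\ge\theta$.
\end{lemma}
\begin{IEEEproof}
All sums are over $J\setminus T$. Put $\xi_j=s_j(t)\|\Psi\ab_j\|$. Then $\xi\ne0$ and $E=(\Id-P)\sum_j\xi_j\vb_j\hb_j^*$, so
\[
\|E\|_F^2=\sum_j\xi_j\,\vb_j^*E\hb_j .
\]
Split $\vb_j$ into its component in ${\rm span}\{\eb_l:l<p_j\}$ and the remainder. The first component has norm less than $\sqrt\theta$. On the remainder, $E^*$ has norm at most the $p_j$-th singular value of $E$, which is at most $\|E\|_F/\sqrt{p_j}$. Since $\|\hb_j\|\le2\sqrt r$,
\[
|\vb_j^*E\hb_j|\le\sqrt\theta\,\|E\hb_j\|+2\sqrt{r/p_j}\,\|E\|_F .
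\]
Moreover, $\sum_j\|E\hb_j\|^2\le4r\|E\|_F^2$. The Cauchy--Schwarz inequality and \eqref{eq:good} now give
\[
\frac{\sqrt{\eta r}}2\|\xi\|\le\|E\|_F\le2\sqrt r\,\|\xi\|\Big(\sqrt\theta+\Big(\sum_j1/p_j\Big)^{1/2}\Big).
\]
The claim follows because $\sqrt\eta/4=2\sqrt\theta$.
\end{IEEEproof}

\begin{lemma}\label{lem:prob}
Fix $I$ and $J$, and let the gains be Gaussian. With probability at least $1-2e^{-\eta r/32}$, every round is good, simultaneously for all amplitudes.
\end{lemma}
\begin{IEEEproof}
Condition on $H^I$, which fixes $\Wc$. Balancing uses only $A$, $\Wc$ and the weights, and the weight update uses only the pivot in addition. Therefore the pivots of the earlier rounds determine $T$, $\Psi$, $P$ and all $\vb_i$ in the current round, without reference to $H^J$ or the amplitudes. There are at most $n^K$ pivot sequences of length less than $K$. By Lemmas~\ref{lem:balance} and~\ref{lem:weights}, every sequence that respects $\pi\notin T$ leads to a state that satisfies \eqref{eq:balanced}.

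Fix one such sequence and a unit vector $\xi$. Let $E_\xi$ be the matrix inside the norm in \eqref{eq:good}. Since $P$ has range ${\rm span}\{F_l\}$,
\[
\EE\|P(\vb_j\hb_j^*)\|_F^2=\sum_l\|F_l^*\vb_j\|^2=r\,\vb_j^*\Pi\vb_j .
\]
The gains are independent and centered, so
\[
\rho:=\EE\|E_\xi\|_F^2=r\sum_j\xi_j^2(1-\vb_j^*\Pi\vb_j)\ge\eta r .
\]
The linear map $H^J\mapsto E_\xi$ is a contraction, because $\sum_j|\xi_j|\|\hb_j\|\le\|H^J\|_F$. Thus $\|E_\xi\|_F^2$ has the law of $\sum_i\lambda_ig_i^2$, with independent standard Gaussians $g_i$, $\lambda_i\in[0,1]$ and $\sum_i\lambda_i=\rho$. By \cite[Lemma 1]{LM},
\[
\Pr\Big\{\sum_i\lambda_ig_i^2\le\rho-2\Big(x\sum_i\lambda_i^2\Big)^{1/2}\Big\}\le e^{-x}.
\]
Taking $x=\rho/16$ gives $\Pr\{\|E_\xi\|_F^2\le\eta r/2\}\le e^{-\eta r/16}$.

For each pivot sequence, take a $(\sqrt\eta/10)$-net of the unit sphere of $\RR^{J\setminus T}$ with at most $(21/\sqrt\eta)^u$ points. By \eqref{eq:budget}, with probability at least $1-e^{-\eta r/32}$, we have $\|E_\xi\|_F\ge\sqrt{\eta r/2}$ for all sequences and all net points.

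The standard bound $\Pr\{\|H^J\|>\sqrt r+\sqrt u+x\}\le e^{-x^2/2}$ shows that $\|H^J\|\le2\sqrt r$, except with probability $e^{-r/8}$. On this event $\|E_\xi\|_F\le2\sqrt r\|\xi\|$ for every $\xi$. Every unit vector $\xi$ then satisfies
\[
\|E_\xi\|_F\ge\sqrt{\eta r}\,\big(2^{-1/2}-1/5\big)\ge\sqrt{\eta r}/2 .
\]
This covers all pivot sequences, and hence the one produced by any amplitudes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $H$ be generic. By Lemmas~\ref{lem:balance} and~\ref{lem:weights}, each round terminates, and every set $T$ that is tested has size at most $\eta m$. The sets in the exhaustive search also satisfy this bound, and one of them contains $J$. So an explaining set is always found. By \eqref{eq:room} and Lemma~\ref{lem:explain}, the output is $X(t)$. Induction on $t$ proves (a).

For (b), work on the event of Lemma~\ref{lem:prob}. If a test fails, then $J\not\subset T$. By Lemma~\ref{lem:progress} and the inequality $\log(1+x)\ge x/2$ on $[0,1]$, that round increases $\sum_{j\in J}\log z_j$ by at least $\kappa\theta/2$. After $K$ failed tests this sum would be at least $u\log(2n^2)$, contrary to Lemma~\ref{lem:weights}. Hence the search is invoked with probability at most $2e^{-\eta r/32}=2e^{-\epsilon r/256}$.

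The search solves at most $n^u$ linear systems, and $n^u\le e^{\eta r/32}$ by \eqref{eq:budget}. The expected number of these systems is thus at most $2$. The rest of the procedure costs $K(1+\chi/\eta^2)$ times a polynomial in $n$ and $r$. By Jensen's inequality and Lemma~\ref{lem:generic},
\[
\EE\max_{|T|\le\eta m}\log\frac1{\det\Gamma_q(I\setminus T,T)}
\le4\log\big(2^n\cdot2^n\Delta^{-q/2}\big).
\]
Hence $\EE\chi\le7n+4\log(1/\Delta)$. Since $K\le m$ and $1/\eta\le r$, the expected cost is polynomial.
\end{IEEEproof}

\section*{Appendix C}

We use the following result of Bandeira, Boedihardjo and van Handel \cite[Sec.~2]{BBH}. Let $\mathbf S=S_0+\sum_ig_iS_i$ be a symmetric $d\times d$ Gaussian matrix. Put $\varsigma^2=\|\sum_iS_i^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. Let $\mathbf S_{\rm free}=S_0\otimes1+\sum_iS_i\otimes\mathsf s_i$, where the $\mathsf s_i$ are free semicircular elements. Then, with probability at least $1-e^{-x^2}$, every eigenvalue of $\mathbf S$ lies within
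\begin{equation}\label{eq:free}
C\big(\sqrt{v\varsigma}\,\log^{3/4}d+vx\big)
\end{equation}
of the spectrum of $\mathbf S_{\rm free}$.

\begin{lemma}\label{lem:smin}
For $T\subset J$, let $Z_T$ have columns ${\rm vec}(P_T^\perp\ab_j\hat\hb_j^*)$, $j\in(I\cup J)\setminus T$. Under the assumptions of Theorem~\ref{thm:noise}, with probability at least $1-\delta/2$, we have $\sigma_{\min}(Z_T)\ge\eta$ for all $T\subset J$.
\end{lemma}
\begin{IEEEproof}
The vectors $\sqrt r\,\hat\hb_j$ are independent, centered, isotropic and uniformly subgaussian. By \cite[Thm.~4.6.1]{Ver}, except with probability $\delta/4$,
\[
\Big\|\frac1m\sum_{j\in I\cup J}\hat\hb_j\hat\hb_j^*\Big\|^{1/2}
\le\frac{\sqrt{k+u}+C(\sqrt r+\sqrt\Lambda)}{\sqrt{mr}}\le1-3\eta .
\]
Condition on such gains and on $A_T$. Then $Z=Z_T=\sum_ig_iZ^{(i)}$ is a centered Gaussian matrix with
\[
\EE Z^*Z=(1-|T|/m)\Id\succeq(1-\eta)^2\Id,\qquad\|\EE ZZ^*\|^{1/2}\le1-3\eta .
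\]
The covariance matrix of its entries has norm at most $1/m$.

Realize $\mathsf s_i=\ell_i+\ell_i^*$ on the full Fock space, where $\ell_i^*\ell_j=\delta_{ij}$. The operator $\sum_iZ^{(i)}\otimes\ell_i$ is bounded below by $1-\eta$, and $\sum_iZ^{(i)}\otimes\ell_i^*$ has norm at most $1-3\eta$. Their sum $Z_{\rm free}$ is therefore bounded below by $2\eta$.

Apply \eqref{eq:free} to
\[
\mathbf S=\begin{bmatrix}2\eta\,\Id&Z^*\\Z&0\end{bmatrix},
\]
for which $d\le2mr$, $\varsigma\le1$ and $v\le\sqrt{2/m}$. By a Schur complement, $\lambda\ne0$ is in the spectrum of $\mathbf S$ exactly when $\lambda(\lambda-2\eta)$ is in the spectrum of $Z^*Z$. The same holds for the free model, so $\mathbf S_{\rm free}$ has no spectrum in $(0,3.2\eta)$. On the other hand, $\sigma_{\min}(Z)<\eta$ would give $\mathbf S$ an eigenvalue in $[2\eta,2.5\eta]$.

With $x^2=u+\log(4/\delta)$, the assumptions make \eqref{eq:free} less than $\eta/2$, which excludes such an eigenvalue. A union bound over the at most $2^u$ sets $T$ completes the proof.
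\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noise}]
Drop the argument $t$ and write $\xb^j=\alpha_j\hat\hb_j^*$. By \eqref{eq:snr}, every nonzero $\alpha_j$ satisfies $|\alpha_j|>4\tau/\eta^2$. We work on the event of Lemma~\ref{lem:smin}. For suitable constants, the further Gaussian bounds used below fail with total probability at most $\delta/2$.

\emph{New indices.} Let $T\subset J$ and $p=|J\setminus T|\ge1$. Lemma~\ref{lem:smin} gives $\|Q_T(L)\|_F\ge\eta\|\alpha_{J\setminus T}\|$. There are at most $u^p$ such sets for each $p$, so simultaneously for all of them
\[
|\langle Q_T(L),N\rangle|\le C\sigma\sqrt{p\Lambda}\,\|Q_T(L)\|_F\le\tfrac12\|Q_T(L)\|_F^2 .
\]
Consequently
\[
\sum_{j\in J\setminus T}\alpha_j\,\ab_j^*Q_T(Y)\hat\hb_j=\langle L,Q_T(Y)\rangle\ge\tfrac12\|Q_T(L)\|_F^2 .
\]
Since $\sum_{j\in J\setminus T}|\alpha_j|\le\sqrt p\,\|Q_T(L)\|_F/\eta$, it follows that
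\begin{equation}\label{eq:true}
\max_{j\in J\setminus T}\|\ab_j^*Q_T(Y)\|\ge\frac{\eta\|Q_T(L)\|_F}{2\sqrt p}
>\frac{\eta\|Q_T(L)\|_F}{4\sqrt u}+\tau .
\end{equation}

\emph{False indices.} Following Tropp and Gilbert \cite{TG}, consider an auxiliary run that selects only from $J$ and continues until $T=J$. It visits at most $u+1$ sets. These sets, and the matrices $Q_T(L)$ and $Q_T(N)$ along the run, are independent of the columns $\ab_i$ with $i\notin I\cup J$.

We have $\|Q_T(N)\|_F\le\|N\|_F\le2\sigma\sqrt{mr}$. For fixed $T$ and unit vectors $\yb,\yb'$, the variable $\yb^*Q_T(N)\yb'$ is Gaussian with variance at most $\sigma^2$, conditionally on $A$ and $H$. A union bound over $T\subset J$ and over $1/4$-nets of the two spheres gives $\|Q_T(N)\|\le C\sigma\sqrt{m+r}$.

For a fixed matrix $F$, Gaussian concentration gives $\|\ab_i^*F\|\le(\|F\|_F+x\|F\|)/\sqrt m$, except with probability $e^{-x^2/2}$. Take $x=C\sqrt\Lambda$ and use $\Lambda\le m$. For all $i\notin I\cup J$ and all sets of the auxiliary run,
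\begin{equation}\label{eq:false}
\|\ab_i^*Q_T(Y)\|\le C\sqrt{\Lambda/m}\,\|Q_T(L)\|_F+\tau
\le\frac{\eta\|Q_T(L)\|_F}{4\sqrt u}+\tau .
\end{equation}
By \eqref{eq:true} and \eqref{eq:false}, the actual run follows the auxiliary run until $T=J$. There $Q_J(L)=0$, so it stops.

\emph{Deletion.} With $T=J$, the least squares error is $\hat\alpha-\alpha_I=Z_J^\dagger\,{\rm vec}(P_J^\perp N)$. Each coordinate of this vector is conditionally Gaussian with variance at most $\sigma^2/\eta^2$. Hence all coordinates have modulus at most $C\sigma\sqrt\Lambda/\eta\le\tau/\eta$. Thresholding at $\tau/\eta$ thus keeps exactly the indices with $\alpha_j\ne0$.

If $\sigma=0$, the fit is exact and gives $X(t)$. The last statement follows by a union bound over the frames.
\end{IEEEproof}

\end{document}
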